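\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Learning a Buyer under Arbitrary Pricing Restrictions\\ Is Almost as Easy as Telling Two Buyers Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who may post only certain prices often cannot identify a buyer's utility. We determine how accurately its coefficients can be learned, and how fast. Our algorithm works for any utility with $d$ unknown linear coefficients, any compact set of bundles and any set of allowed prices. After $O(d^2\log(1/\epsilon))$ interactions it locates every coefficient as accurately as unlimited experimentation could guarantee, up to a tolerance $\epsilon$. If the buyer has log-concave taste shocks, $\tilde O(d^2N)$ interactions attain the two-point lower bound for $N$ interactions. The factor $d^2$ is necessary in both settings, and the corresponding guarantee in the Euclidean norm requires exponentially many interactions.
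\end{abstract}

\section{Introduction}

Algorithms that learn a buyer's utility from her purchases usually rely on having prices at their disposal. They steer her to a point of indifference or to a chosen bundle, and read off her parameters there \cite{balcan,amin,roth}. Saharoy and Tulabandhula \cite{st} pointed out that sellers rarely have this freedom, and asked for algorithms that post only prices from a given \emph{realistic} set. They gave an ellipsoid method for boxes of prices and left two questions open. The first is identifiability: restricted prices may leave the parameters ambiguous for ever, so what should a learner aim for? The second is how to learn a buyer whose choices are random.

Both questions have a natural benchmark. Tell the seller that the buyer is one of two known candidates, and let the seller pick the allowed price that best distinguishes them. If even this fails, no learning algorithm can guarantee to resolve the difference between the two. The benchmark looks very optimistic, because each pair may need its own price, and a real seller does not know which pair matters. Indeed, we give a model in which finding a price that reveals anything takes exponentially many attempts.

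We show that the benchmark is nevertheless attainable for every individual coefficient, in every model and under every price restriction, at a cost of only $\tilde O(d)$ times as many interactions.

\subsubsection*{Our Technical Contribution}
\begin{enumerate}
\item For a buyer who optimizes exactly or approximately, $O(d\log(1/\epsilon))$ interactions learn any linear functional of her $d$ parameters to the best accuracy that any number of interactions can guarantee (Theorem~\ref{thm:main}(a)). We lose $\epsilon$ in the estimate and $\epsilon$ in the buyer's optimization tolerance, and no multiplicative factor.

\item For a random utility buyer, the same algorithm attains the two-point bound for $N$ interactions using $\tilde O(dN)$ of them (Theorem~\ref{thm:main}(b)). The proof applies to any family of experiments with log-concave likelihoods that vary in a Lipschitz way in total variation. It rests on an approximate Jensen inequality for the Hellinger distance (Theorem~\ref{thm:jensen}). We also show that log-concave taste shocks give log-concave likelihoods on every compact set of bundles (Lemma~\ref{lem:lc}).

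\item Learning all coefficients costs another factor of $d$, and this is necessary (Theorem~\ref{thm:tight}). In the Euclidean norm, coming within a factor $\kappa$ of the benchmark takes $\exp(\Theta(d/\kappa^2))$ interactions, up to polynomial factors (Theorem~\ref{thm:euclid}).
\end{enumerate}

\subsubsection*{Comparison With Previous Work}
The main theorem of \cite{st} concerns a deterministic buyer with a concave utility over $n$ goods. It assumes that one value of a Lagrange dual function is known, and that an error term determined by the price box is at most $\epsilon/4n$. For a fixed box it therefore stops applying as $\epsilon$ decreases. Each of its $O(n^2\log(n/\epsilon))$ cuts also requires a run of gradient descent with the buyer. For the same buyer we use $O(n^2\log(n/\epsilon))$ interactions in total, with no condition on the prices. Online inverse optimization \cite{gupta} also works with arbitrary menus, but it bounds the regret of recommendations and not the error in the parameters.

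Donoho and Liu \cite{dl} proved that the two-point bound gives the minimax rate for linear functionals under independent sampling from a convex set of distributions. See \cite{jn} for extensions and \cite{cv} for recent work on location models. Our set of distributions is not convex, and our benchmark may choose a different experiment for each pair. General theories of adaptive experiments \cite{chernoff,dasgupta,foster,tosh} use more demanding quantities, in which a single design must work against many alternatives at once. For logistic regression, \cite{zhou} is polynomially competitive with the best adaptive algorithm for prediction error. These results do not bound the optimal cost by the pairwise one, and Theorem~\ref{thm:euclid} shows that no such bound holds for general losses.

Several of our tools are borrowed. Potentials on pairs of hypotheses appear in \cite{dasgupta,golovin,tosh}. We keep such a potential log-concave, so that the center of gravity method \cite{levin,grunbaum} applies to it and a single pair suffices to choose each price. Our confidence sets are Robbins's mixture likelihood ratio sets \cite{robbins}. For finitely many bundles, Lemma~\ref{lem:lc} is a familiar consequence of Pr\'ekopa's theorem \cite{prekopa,azari}. Its general form is related to the disintegration results of \cite{cd,ciosmak}, and we derive it from displacement convexity \cite{mccann,ags}.

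\section{Realistic Prices}

There are $n$ goods. In each interaction the seller posts a price vector and sees the bundle that is bought.

\begin{definition}
A realistic price set is any non-empty set $\cP\subseteq\R^n_+$ known to the seller. Every posted price must belong to $\cP$.
\end{definition}

This includes the boxes of \cite{st}, finite price lists, and rules that tie prices to one another. Some ambiguity can be permanent. If one indivisible good has a value in $[0,1]$ and $\cP=[0.4,0.7]$, then all values below $0.4$ produce the same behavior.

\section{Buyer Model}

The buyer chooses a bundle $x$ from a set $C\subseteq[0,1]^n$. Her utility is $U_{a^*}$, where
\[
U_a(x)=a^T\phi(x)+h(x)
\]
and $a^*$ is an unknown point of a set $\Theta\subseteq[0,1]^d$. The linear buyer of \cite{st} has $\phi(x)=x$, with $h$ equal to her tie-breaking term. An unknown weight on that term is one more coefficient.

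\medskip\noindent\textbf{Assumptions:} The set $C$ is non-empty and compact, $\Theta$ is compact and convex, and $\phi$ and $h$ are continuous. The seller knows all four. We do not assume that $C$ is convex or that $U_a$ is concave. Let $B\ge1$ bound $\|\phi(x)-\phi(y)\|_1$ on $C$.

\medskip\noindent\textbf{Rational buyers:} The loss from buying $x$ at price $p$ is
\[
\ell_p(a,x)=\max_{y\in C}\big(U_a(y)-p^Ty\big)-\big(U_a(x)-p^Tx\big).
\]
It is convex in $a$ and $B$-Lipschitz in $a$ for $\|\cdot\|_\infty$. A \emph{$\gamma$-rational} buyer may buy any $x$ with $\ell_p(a^*,x)\le\gamma$, and may choose among these adversarially. Exact maximization is the case $\gamma=0$.

\medskip\noindent\textbf{Random buyers:} Write $\phi=A^T\psi$ for a known matrix $A$ and a known continuous map $\psi:C\to\R^m$. In each interaction a \emph{random} buyer draws a fresh shock $\xi$ from a known log-concave density $f_\xi$ on $\R^m$ and maximizes
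\[
U_{a^*}(x)+\xi^T\psi(x)-p^Tx,
\]
breaking ties lexicographically. Taking $\psi=\phi$ gives random coefficients. Taking $\psi(x)$ to be the indicator vector of $x$ in a finite set $C$ gives the logit and probit models.

Let $P_{a,p}$ be the law of the purchase. Fix $\Lambda\ge1$ with $\TV(P_{a,p},P_{b,p})\le\Lambda\|a-b\|_\infty$ for all $a,b,p$. Such a $\Lambda$ exists because log-concave densities have bounded variation. For example, $\max(1,\sqrt d/\sigma)$ works when $\psi=\phi$ and $\xi\sim N(0,\sigma^2I)$. Our bounds depend only on the logarithms of $B$ and $\Lambda$. We write
\[
H^2(P,Q)=1-\int\sqrt{dP\,dQ}=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2 .
\]

\begin{definition}
For rational buyers, a price $p$ separates $a,b\in\Theta$ at level $\gamma$ if no bundle $x$ has both $\ell_p(a,x)\le\gamma$ and $\ell_p(b,x)\le\gamma$. For random buyers, $p$ separates $a,b$ at level $\eta$ if $H^2(P_{a,p},P_{b,p})>\eta$. A pair is inseparable if no $p\in\cP$ separates it. For $v\in\R^d$, the supremum of $v^T(b-a)$ over inseparable pairs is denoted by $\rho_v(\gamma)$ in the first case and by $\omega_v(\eta)$ in the second.
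\end{definition}

Put $\rho_\infty=\max_i\rho_{e_i}$, $\omega_\infty=\max_i\omega_{e_i}$ and $\rho_2=\sup_{\|v\|_2=1}\rho_v$. If optimal bundles are unique, $\rho_v(0)$ is the largest width in direction $v$ of a set of buyers who behave identically on $\cP$. The following lower bounds are the standard two-point argument.

\begin{proposition}\label{prop:two}
Suppose that, for every buyer, an algorithm outputs an interval of length at most $l$ containing $v^Ta^*$ with probability greater than $3/4$.
\begin{enumerate}
\item[(a)] For $\gamma$-rational buyers, $l\ge\rho_v(\gamma)$, whatever the number of interactions. Moreover $\rho_v(\gamma+\epsilon)\to\rho_v(\gamma)$ as $\epsilon\downarrow0$.
\item[(b)] For random buyers and $N$ interactions, $l\ge\omega_v(1/(8N))$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $v^T(b-a)>l$, the success events for $a$ and $b$ are disjoint. The two transcripts must then be at total variation distance greater than $1/2$.

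In (a), inseparable buyers can answer every price identically. The sets of inseparable pairs at levels $\gamma+\epsilon$ are compact and nested, and by compactness of $C$ their intersection is the set at level $\gamma$. This gives the limit.

In (b), integrate out the purchases from last to first. For a pair that is inseparable at level $\eta$, the transcripts satisfy $1-H^2\ge(1-\eta)^N$. Hence $\TV\le\sqrt{2H^2}\le\sqrt{2N\eta}$, which is $1/2$ for $\eta=1/(8N)$.
\end{proof}

\subsection{The Learning Algorithm}

\noindent\textbf{Overview:} Fix a direction $v$. We keep a log-concave distribution on the pairs $(a,b)$ that fit the data and have a gap $v^T(b-a)$ of at least $r$. In each iteration we examine only its mean $(c,c')$. If an allowed price separates $c$ from $c'$, we post it. One of the two must then predict the buyer badly, and log-concavity makes a substantial part of the distribution share its failure. If no allowed price separates them, their gap is a lower bound on the benchmark, and we raise $r$ to that gap. In both cases the total weight of the remaining pairs falls, in expectation if the buyer is random.

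\medskip\noindent\textbf{Log-concave measures:} Let $\lambda$ be the uniform probability measure on $\Theta$. Densities and interiors are taken relative to affine hulls. Linear images of log-concave measures are log-concave \cite{prekopa}. A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies \cite[Section 5]{lv}
\begin{equation}\label{eq:lc}
\text{its density is at most }1,\qquad \Pr(X\le0)\ge1/e,\qquad \Pr(|X|>t)\le e^{1-t}.
\end{equation}
The middle bound gives \emph{Gr\"unbaum's inequality}: under a log-concave density, a convex set whose interior misses the mean has probability at most $1-1/e$.

\medskip\noindent\textbf{The likelihood of a purchase:} The law $P_{a,p}$ can have atoms and continuous parts of several dimensions. The next lemma handles all of them together.

\begin{lemma}\label{lem:lc}
For each $p$, the laws $P_{a,p}$ have jointly measurable densities $L_p(a,x)$ with respect to a common measure, such that $a\mapsto L_p(a,x)$ is log-concave for every $x$.
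\end{lemma}

\begin{proof}
Let $V(z)=\max_{x\in C}(z^T\psi(x)+h(x)-p^Tx)$, a convex Lipschitz function. At almost every $z$ it has a gradient $y$, and the maximizers are then exactly the maximizers of $h(x)-p^Tx$ on $\psi^{-1}(y)$. So the purchase and $y$ determine each other, and we may regard $y$ as the observation.

For $u\in\R^m$, let $F_u$ be the law of $u+\xi$ and $M_u$ its image under $\nabla V$. Let $\nu$ be the image of the standard Gaussian, and put $g_u=dM_u/d\nu$. It suffices to find versions of $g_u$ that are log-concave in $u$, and then substitute $u=Aa$.

We use three facts about optimal transport with quadratic cost, for laws with finite second moments. Here $\Ent$ is differential entropy, taken to be $-\infty$ if there is no density.
\begin{itemize}
\item[(T1)] If $Z$ has a density, its optimal coupling with a given law is unique and is given by the gradient of a convex function. Every coupling of this form is optimal \cite{brenier}.
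\item[(T2)] Let $Y$ have a bounded, compactly supported density, and let $T_0,T_1$ be the optimal maps to two laws of finite entropy. Then $\Ent((1-t)T_0(Y)+tT_1(Y))\ge(1-t)\Ent(T_0(Y))+t\,\Ent(T_1(Y))$ \cite[Proposition 9.3.9]{ags}.
\item[(T3)] Under weak convergence with bounded second moments, limits of optimal couplings are optimal and $\Ent$ is upper semicontinuous \cite{ags}.
\end{itemize}

\emph{Step 1.} Fix $u_0,u_1$ and $t\in(0,1)$, and put $u_t=(1-t)u_0+tu_1$. We claim that
\begin{equation}\label{eq:ae}
g_{u_t}\ge g_{u_0}^{1-t}g_{u_1}^t\qquad\nu\text{-almost everywhere.}
\end{equation}
Take any set $E$ with $\nu(E)>0$ on which $g_{u_0}$ and $g_{u_1}$ are bounded away from $0$ and $\infty$. Let $Q=\nu(\cdot\mid E)$. For $i=0,1$ define $\mu_i$ by
\[
\frac{d\mu_i}{dF_{u_i}}(z)=\frac{dQ}{dM_{u_i}}(\nabla V(z)).
\]
Then $\nabla V$ maps $\mu_i$ to $Q$, and $\KL(\mu_i\|F_{u_i})=\KL(Q\|M_{u_i})$. The displayed ratio is bounded, so $\mu_i$ has finite second moment and finite entropy.

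Let $Y_k$ have the law $Q$ convolved with the uniform law on a ball of radius $1/k$. Let $T_i^k$ be the optimal map from this law to $\mu_i$. The triples $(Y_k,T_0^k(Y_k),T_1^k(Y_k))$ are tight; let $(Y,Z_0,Z_1)$ be a subsequential limit in law. By (T3) each coupling $(Z_i,Y)$ is optimal, so (T1) gives $Y=\nabla V(Z_0)=\nabla V(Z_1)$. By (T2) and (T3), $Z_t=(1-t)Z_0+tZ_1$ satisfies
\[
\Ent(Z_t)\ge(1-t)\Ent(Z_0)+t\,\Ent(Z_1).
\]
In particular its law $\mu_t$ has a density. A common subgradient at two points is a subgradient on the segment between them, so $\nabla V(Z_t)=Y$ almost surely. Data processing, the entropy inequality and concavity of $\log f_\xi$ now give
\begin{align*}
\KL(Q\|M_{u_t})\le\KL(\mu_t\|F_{u_t})&=-\Ent(Z_t)-\E\log f_\xi(Z_t-u_t)\\
&\le(1-t)\KL(Q\|M_{u_0})+t\,\KL(Q\|M_{u_1}).
\end{align*}
That is, $\int_E\log g_{u_t}\,d\nu\ge\int_E((1-t)\log g_{u_0}+t\log g_{u_1})\,d\nu$. As $E$ was arbitrary, (\ref{eq:ae}) follows.

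\emph{Step 2.} Outside one null set of $y$, the values $g_u(y)$ at rational $u$ are finite and satisfy (\ref{eq:ae}) for all rational $u_0,u_1,t$. For such $y$, let $O_y$ be the interior of the convex hull of $\{u\in\mathbb Q^m:g_u(y)>0\}$. On the rational points of $O_y$, the function $\log g_u(y)$ is concave along rational combinations and locally bounded below, hence locally Lipschitz. It extends to a concave function on $O_y$. Therefore
\[
\tilde g(u,y)=\lim_{k\to\infty}\ \inf\{g_w(y):w\in\mathbb Q^m,\ \|w-u\|_2<1/k\}
\]
is log-concave in $u$: it is the exponential of that extension on $O_y$, and zero elsewhere. It is jointly measurable. Set it to zero on the discarded null set.

Finally, fix any $u$. Translation is continuous in $L^1$, so there are rational simplices, containing $u$ in their interiors and shrinking to $u$, whose vertices $w$ have summable distances $\TV(M_w,M_u)$. Along these vertices $g_w(y)\to g_u(y)$ for almost every $y$. For such $y$, if $u\in O_y$ then $\tilde g(u,y)=g_u(y)$. If $u\notin O_y$, each simplex has a vertex with $g_w(y)=0$, so both values vanish. Thus $\tilde g(u,\cdot)$ is a density of $M_u$.
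\end{proof}

\noindent\textbf{Comparing the mean with a typical candidate:} The squared Hellinger distance need not be convex in the parameter. Against log-concave measures, however, it obeys Jensen's inequality up to a constant. The constant does not depend on the dimension or on any bound on likelihood ratios.

\begin{theorem}[Main Supporting Result]\label{thm:jensen}
Let the laws $P_a$ have densities $L(a,x)$ that are log-concave in $a$, and let $Q$ be any one of them. Let $\pi$ be a log-concave density with bounded support and mean $c$. Then, with $K=3\cdot10^4$,
\[
H^2(Q,P_c)\le K\,\E_{a\sim\pi}H^2(Q,P_a).
\]
\end{theorem}

\begin{proof}
We first show that every log-concave function $f\ge0$ satisfies
\begin{equation}\label{eq:point}
\E_\pi f-f(c)\le10100\,D,\qquad\text{where }D=\E_\pi(1-f)^2.
\end{equation}
Since $\E_\pi f\le1+\sqrt D$, this holds if $D\ge10^{-4}$. So assume that $D<10^{-4}$ and $f(c)<\E_\pi f\le1.01$.

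The convex set $\{f\ge0.9\}$ has probability at least $0.99$. By Gr\"unbaum's inequality $c$ lies in its interior. Hence $f(c)\ge0.9$, and $\log f$ has a supergradient $g$ at $c$. Thus $f\le f(c)e^X$, where $X=g^T(a-c)$ is centered and log-concave. Its standard deviation $s$ is positive because $f(c)<\E_\pi f$.

By (\ref{eq:lc}), the event $X\le-s/8$ has probability at least $1/e-1/8>0.24$. On this event $\E_\pi f-f\ge0.9(1-e^{-s/8})$. Therefore
\[
D\ge\mathrm{Var}_\pi f\ge0.24\cdot0.81\,(1-e^{-s/8})^2,
\]
which gives $s\le20\sqrt D\le0.2$. The tail bound in (\ref{eq:lc}) gives $\E|X|^k\le e\,k!\,s^k$. Since $\E X=0$, it follows that $\E e^X\le1+es^2/(1-s)\le1+4s^2$. So $\E_\pi f-f(c)\le4.04s^2\le1616D$, proving (\ref{eq:point}).

Now let $q$ be the density of $Q$ and put $f_x(a)=\sqrt{L(a,x)/q(x)}$. Then
\[
\E_{x\sim Q}f_x(a)=1-H^2(Q,P_a),\qquad \E_{x\sim Q}(1-f_x(a))^2\le2H^2(Q,P_a).
\]
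Apply (\ref{eq:point}) to $f_x$ and average over $x\sim Q$. This yields
\[
H^2(Q,P_c)-\E_\pi H^2(Q,P_a)\le20200\,\E_\pi H^2(Q,P_a).\qedhere
\]
\end{proof}

\noindent\textbf{The main algorithm:} Algorithm~\ref{alg} has three ingredients that depend on the type of buyer.
\begin{itemize}
\item For a $\gamma$-rational buyer, separation is at level $\gamma+\epsilon$ and the score is $s_{p,x}(a)=\mathbf 1[\ell_p(a,x)\le\gamma+\epsilon]$. The output $S$ consists of all $a\in\Theta$ with $\ell_p(a,x)\le\gamma$ for every observed $(p,x)$.
\item For a random buyer, separation is at level $\eta$ and the score is $s_{p,x}(a)=L_p(a,x)^{1/4}$. The output is $S=\{a\in\Theta:W(a)^4\ge\frac\delta3\int W^4d\lambda\}$, where $W$ is the product of the scores.
\end{itemize}
In both cases $W$ is log-concave and $S$ is convex. Separation by a fixed price is an open condition on the pair. So a fixed countable list of prices suffices, and taking the first one that works makes the algorithm measurable.

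\begin{algorithm}[h]
\caption{Learning One Linear Functional of the Buyer's Parameters}\label{alg}
\begin{algorithmic}[1]
\Procedure{Cut-Pairs}{$v,T$}
\State Set $W\equiv1$ on $\Theta$ and $r=0$.
\For{$t=1,\dots,T$}
\State Form the measure $W(a)W(b)\,\mathbf 1[v^T(b-a)\ge r]\,d\lambda(a)\,d\lambda(b)$, of total mass $Z$.
\State If $Z=0$, leave the loop. Otherwise normalize it to $\pi$, with mean $(c,c')$.
\If{some $p\in\cP$ separates $c$ and $c'$}
\State Post $p$, observe the purchase $x$, and set $W\gets W\cdot s_{p,x}$.
\Else
\State $r\gets v^T(c'-c)$.
\EndIf
\EndFor
\State \textbf{return} $S$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Write $\mathrm{width}_v(S)=\sup_{a,b\in S}v^T(b-a)$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\|v\|_1\le1$ and $\epsilon,\delta,\eta\in(0,1)$. For every buyer model and every realistic price set, \textsc{Cut-Pairs} uses at most $T$ interactions and has the following guarantees.
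\begin{enumerate}
\item[(a)] For a $\gamma$-rational buyer and $T=\lceil5d\ln(2B/\epsilon)\rceil$,
\[
a^*\in S\quad\text{and}\quad\mathrm{width}_v(S)\le\rho_v(\gamma+\epsilon)+\epsilon.
\]
\item[(b)] There is a universal constant $K'$ such that, for a random buyer and $T=\lceil K'\frac d\eta\ln\frac{2d\Lambda}{\eta\epsilon\delta}\rceil$, with probability at least $1-\delta$,
\[
a^*\in S\quad\text{and}\quad\mathrm{width}_v(S)\le\omega_v(\eta)+\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $v^Ta$ is not constant on $\Theta$. The number $r$ is always zero or the gap of an inseparable pair, so it never exceeds $\rho_v(\gamma+\epsilon)$ in (a) or $\omega_v(\eta)$ in (b). For the width it therefore suffices to prove $\mathrm{width}_v(S)\le r+\epsilon$, with the final value of $r$.

We use two observations in both parts. First, the mean of $\pi$ has gap at least $r$. An update of $r$ thus restricts $\pi$ to a halfspace through its mean, and multiplies $Z$ by at most $1-1/e$. Second, suppose $v^T(b-a)>r+\epsilon$, let $G\subseteq\Theta$ be convex, and let $0<\sigma\le\epsilon/2$. The sets
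\begin{equation}\label{eq:copies}
G_a=(1-\sigma)a+\sigma G,\qquad G_b=(1-\sigma)b+\sigma G
\end{equation}
lie in $\Theta$, within $\ell_\infty$-distance $\sigma$ of $a$ and $b$ respectively. Each has measure at least $\sigma^d\lambda(G)$, and every pair in $G_a\times G_b$ has gap at least $r$.

\medskip\noindent\emph{Part (a).} Clearly $a^*\in S$. When a price is posted, it separates $c$ and $c'$, so $s_{p,x}(c)s_{p,x}(c')=0$. The convex set of surviving pairs misses the mean of $\pi$, and $Z$ is again multiplied by at most $1-1/e$. At the end, $Z\le(1-1/e)^T$.

Suppose $a,b\in S$ have gap greater than $r+\epsilon$. Take $G=\Theta$ and $\sigma=\epsilon/(2B)$ in (\ref{eq:copies}). The loss is $B$-Lipschitz, so $W=1$ on $G_a\cup G_b$, and hence $Z\ge\sigma^{2d}$. But $(1-1/e)^5<e^{-2}$, so $(1-1/e)^T<\sigma^{2d}$. This is a contradiction.

\medskip\noindent\emph{Part (b).} Almost surely $W(a^*)>0$. Define the likelihood ratio and the normalized mass
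\[
R(a)=\frac{W(a)^4}{W(a^*)^4},\qquad \Phi=\frac Z{W(a^*)^2}.
\]
Suppose that $p$ is posted. Write $P_a=P_{a,p}$, $Q=P_{a^*,p}$ and $f_x(a)=\sqrt{L_p(a,x)/L_p(a^*,x)}$. Given the past, the expected factor by which $\Phi$ changes is
\begin{align*}
\E_\pi\E_{x\sim Q}\sqrt{f_x(a)f_x(b)}
&\le1-\tfrac12\E_\pi\big[H^2(Q,P_a)+H^2(Q,P_b)\big]\\
&\le1-\tfrac1{2K}\big[H^2(Q,P_c)+H^2(Q,P_{c'})\big]\\
&\le1-\tfrac1{4K}H^2(P_c,P_{c'})\ \le\ 1-\tfrac\eta{4K}.
\end{align*}
The first line is the inequality of arithmetic and geometric means. The second is Theorem~\ref{thm:jensen}, applied to the two marginals of $\pi$. The third is the triangle inequality for $H$. An update of $r$ gives an even smaller factor. Hence the final value satisfies $\E\Phi\le e^{-\eta T/(4K)}$.

At termination, put $\beta=\delta/(12T\Lambda)$ and $G=\{a\in\Theta:R(a)\ge1/2\}$, a convex set. Each of the following events fails with probability at most $\delta/3$:
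\[
\text{(i) }\Phi\le\frac3\delta e^{-\eta T/(4K)},\qquad
\text{(ii) }\int R\,d\lambda\le\frac3\delta,\qquad
\text{(iii) }\lambda(G)\ge\frac{\beta^d}2 .
\]
For (i) and (ii) this is Markov's inequality, using $\E R(a)\le1$. For (iii), fix $a$ in $G_0=(1-\beta)a^*+\beta\Theta$. The quantity $\E(1-R(a))_+$ is the total variation distance between the transcripts under $a^*$ and $a$, which is at most $T\Lambda\beta$ by coupling. So $\Pr(a\notin G)\le\delta/6$. By Markov's inequality, $G$ contains at least half of $G_0$ with probability at least $1-\delta/3$.

Assume that all three events hold. Event (ii) says that $a^*\in S$. By (iii), $\int R\,d\lambda\ge\beta^d/4$, so $R\ge\tau:=\delta\beta^d/12$ on $S$. Suppose $a,b\in S$ have gap greater than $r+\epsilon$, and take $\sigma=\epsilon/2$ in (\ref{eq:copies}). Since $R$ is log-concave and $\tau\le1/2$, we have $R\ge\tau$ on $G_a\cup G_b$. Hence
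\[
\Phi\ge\tfrac14\sqrt\tau\,(\epsilon\beta/2)^{2d}.
\]
Together with (i), this gives $\eta T=O(d\ln(2T\Lambda/(\epsilon\delta)))$ with a universal constant. That is false for the stated $T$ when $K'$ is large enough.
\end{proof}

The algorithm never needs the value of $\rho_v$ or $\omega_v$. If the allowed set changes between iterations, the same proof gives the result with the largest benchmark among the sets used. Part (b) uses only log-concavity of the likelihood and the constant $\Lambda$. It therefore also covers, for example, logistic and probit regression with any bounded set of allowed design points.

The benchmarks are worst cases over $\Theta$, and could be determined by buyers far from the true one. The second part of the following corollary removes their influence.

\begin{corollary}\label{cor}
For a $\gamma$-rational buyer, $O(d^2\log(2B/\epsilon))$ interactions yield a box containing $a^*$ whose $i$th side is at most $\rho_{e_i}(\gamma+\epsilon)+\epsilon$. For a random buyer and any $N\ge1$, $O(d^2N\log(2dN\Lambda/(\epsilon\delta)))$ interactions yield, with probability at least $1-\delta$, such a box with sides at most $\omega_{e_i}(1/(8N))+\epsilon$.

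In either case, let $s^*$ be the supremum of those $s\in[0,1]$ for which the $\ell_\infty$-ball of radius $s$ about $a^*$ contains an inseparable pair at $\ell_\infty$-distance at least $s/4$. With $O(\log(2/\epsilon))$ times as many interactions, all sides can be made at most $\max(s^*,4\epsilon)$.
\end{corollary}

\begin{proof}
Run \textsc{Cut-Pairs} for $v=e_1,\dots,e_d$, dividing $\delta$ among the runs. For the second part, repeat this $\lceil\log_2(1/\epsilon)\rceil$ times, each time intersecting $\Theta$ with the latest box. The boxes are nested. Suppose the current box has longest side $s>\max(s^*,4\epsilon)$. It lies within distance $s$ of $a^*$, so its inseparable pairs are at distance less than $s/4$. The next box then has sides at most $s/4+\epsilon\le s/2$.
\end{proof}

\subsection{Lower Bounds}

\noindent\textbf{Prices as questions:} Consider finitely many questions $q=1,\dots,J$, each with options $o=0,\dots,O$ whose payoffs $g_{q,o}(a)$ are affine in $a$. Two goods suffice to implement them. Let $C$ consist of the bundles $x=(q/J,o/O)$, with utility $g_{q,o}(a)+\Gamma(2x_1-x_1^2)$. Allow the prices $(2\Gamma(1-q/J),0)$. At the $q$th price, the net utility of a bundle is its payoff minus $\Gamma(x_1-q/J)^2$, up to a constant. For large $\Gamma$, a buyer with bounded tolerance or bounded shocks always picks $x_1=q/J$. Posting this price is then the same as asking question $q$.

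\begin{theorem}\label{thm:tight}
Let $d=2k\ge4$. In each case below there is a model in which finding a box that contains $a^*$ and has the stated sides needs the stated number of interactions.
\begin{enumerate}
\item[(a)] For $\gamma$-rational buyers with $0<\gamma\le1/4$ and $\epsilon\le\gamma/128$: always achieving sides at most $\rho_\infty(\gamma+\epsilon)+\epsilon$ needs $k^2\lfloor\log_4(\gamma/(32\epsilon))\rfloor$ interactions.
\item[(b)] For exact maximizers with $\epsilon=1/(32k)$: achieving sides at most $\rho_\infty(\epsilon)+\epsilon$ with probability greater than $3/4$ needs $k^2/2$ interactions.
\item[(c)] For random buyers with $\epsilon=1/(32k)$ and $\eta\le1/4$: achieving sides at most $\omega_\infty(\eta)+\epsilon$ with probability greater than $3/4$ needs $k^2/(8\eta)$ interactions.
\end{enumerate}
These models have $B\le6$, and $\Lambda=O(d)$ in (c).
\end{theorem}

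\begin{proof}
(a) Write $a=(z,w)\in[0,1]^k\times[0,\gamma/2]^k$. A question is a pair $(i,u)$, with $i\in[k]$ and $u$ in a finite $\epsilon$-net of $[0,\gamma/2]^k$ for $\|\cdot\|_\infty$. Its options are Yes, with payoff $z_i-3/4+\gamma$, and $\mathrm{No}_{j,\pm}$ for $j\in[k]$, with payoff $\pm(w_j-u_j)$. The No payoffs differ by at most $\gamma$, so
\begin{equation}\label{eq:no}
\mathrm{No}_{j,\pm}\text{ has loss at most }\gamma\iff z_i-3/4\le\pm(w_j-u_j).
\end{equation}
Let $b=(z',w')$ satisfy $z_i'-z_i>3/4+2\epsilon$, and ask $(i,u)$ with $u$ within $\epsilon$ of $w'$. For $b$, every No has loss greater than $\gamma+\epsilon$. For $a$, Yes has loss at least $3/4-\gamma-z_i>\gamma+\epsilon$. Hence $\rho_\infty(\gamma+\epsilon)\le3/4+2\epsilon$, and the box must have sides at most $3/4+3\epsilon$.

We run one resisting oracle in the style of \cite{ny} for each $i$. It keeps a box $D_i$, initially $[0,\gamma/2]^k$. On question $(i,u)$ it takes a longest side $j$ of $D_i$. If $u_j$ is at most the midpoint of that side, it answers $\mathrm{No}_{j,+}$ and keeps the top quarter. Otherwise it answers $\mathrm{No}_{j,-}$ and keeps the bottom quarter. During its first $k\lfloor\log_4(\gamma/(32\epsilon))\rfloor$ answers, the chosen side has length at least $16\epsilon$. So the right side of (\ref{eq:no}) is at least $4\epsilon$ on the part that is kept.

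With fewer interactions than stated, some oracle $i$ stays within this number of answers. Take $w\in D_i$. By (\ref{eq:no}), all answers of all oracles are valid both for $(0,w)$ and for $((3/4+4\epsilon)e_i,w)$. No admissible box contains both.

(b) Write $a=(z,w)\in[0,1]^k\times[0,1/4]^k$, and let $\bar w$ be the average coordinate of $w$. Question $(i,j)\in[k]^2$ has two options, with payoffs $0$ and
\[
g_{ij}(a)=z_i-3/4+w_j-\bar w.
\]
If $b=(z',w')$ has $z'_i-z_i>3/4+\epsilon$, choose $j$ with $w'_j\ge\bar w'$. Then $g_{ij}(b)>\epsilon$ and $g_{ij}(a)<-\epsilon$. So $\rho_\infty(\epsilon)\le3/4+\epsilon$.

Let $a^{ij}=((3/4+4\epsilon)e_i,e_j/4)$. No admissible box contains both $0$ and $a^{ij}$. At every question other than $(i,j)$, both buyers value the second option at $-4\epsilon$ or less. In $T$ interactions with buyer $0$, some question $(i,j)$ is asked at most $T/k^2$ times in expectation. The transcripts for $0$ and $a^{ij}$ are then within total variation distance $T/k^2$, which must exceed $1/2$.

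(c) Modify each question in (b). Add a shock uniform on $[-\epsilon,\epsilon]$ to the second option. Add a third option whose payoff is a shock uniform on $[-1,1/(2\eta)-1]$. All shocks are independent, so this is a random buyer, and $\Lambda=3/(2\epsilon)$ is valid.

At the question that separated $a$ and $b$ in (b), buyer $a$ never takes the second option and takes the first with probability $2\eta$. Buyer $b$ never takes the first and takes the second with probability at least $2\eta$. Thus $H^2\ge2\eta$, and $\omega_\infty(\eta)\le3/4+\epsilon$. With shared shocks, buyers $0$ and $a^{ij}$ differ only at question $(i,j)$, and only if its third option pays at most $1$. This has probability $4\eta$. The argument in (b) now gives $4\eta T/k^2>1/2$.
\end{proof}

Finally we show that Theorem~\ref{thm:main} cannot hold for all directions at once. The resulting threshold $\sqrt{d/\log d}$ for polynomially many interactions is the one known for approximating the diameter of a convex body from an oracle \cite{brieden}, and the proof uses the same geometry of nets and spherical caps.

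\begin{theorem}\label{thm:euclid}
Let $2\le\kappa\le\sqrt d$. For every $\gamma$-rational buyer, $e^{O(d/\kappa^2)}d^2\log(dB/\epsilon)$ interactions yield a set containing $a^*$ of Euclidean diameter at most $\kappa(\rho_2(\gamma+\epsilon)+\epsilon)$. For $\gamma=0$ and $\epsilon=1/(40\kappa)$, there is a model in which achieving this with probability greater than $3/4$ needs $\frac12e^{d/(50\kappa^2)}$ interactions.
\end{theorem}

\begin{proof}
Split the coordinates into $k=\lfloor\kappa^2/4\rfloor$ blocks of size at most $\lceil d/k\rceil$. The unit sphere of each block has a $1/2$-net of size at most $5^{\lceil d/k\rceil}$. For each net point $u$, run \textsc{Cut-Pairs} with $v=u/\sqrt d$ and accuracy $\epsilon/\sqrt d$. The intersection of the outputs has diameter at most $2(\rho_2(\gamma+\epsilon)+\epsilon)$ in each block. Since $2\sqrt k\le\kappa$, the upper bound follows.

For the lower bound, let $\Theta$ be the ball inscribed in $[0,1]^d$. Write $y$ for $a$ minus its center, and put $\alpha=1/(10\kappa)=4\epsilon$. Questions are pairs $(u,t)$, with $u$ in a fine finite net of the unit sphere and $t$ in a fine finite grid of $[\alpha,1/2]$. The payoffs are $0$ and $u^Ty-t$.

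Suppose $\|y\|_2\ge\|y'\|_2$ and $\|y-y'\|_2>4\alpha$. The unit vector $u$ along $y-y'$ has $u^T(y+y')\ge0$, so $u^Ty>2\alpha$. With $t=u^Ty-\alpha$, the second option pays $\alpha$ at $y$ and less than $-3\alpha$ at $y'$. After rounding, this question still separates the pair at level $\epsilon$. Thus $\rho_2(\epsilon)\le4\alpha$, and the required diameter is below $1/2$.

Buyer $y=0$ always takes the first option. For $y$ uniform on the sphere of radius $1/2$, the spherical cap bound \cite{ball} gives $\Pr(u^Ty\ge\alpha)\le e^{-2d\alpha^2}$ for each unit $u$. Hence some such $y$ has a transcript within total variation distance $Te^{-d/(50\kappa^2)}$ of that of buyer $0$. This distance must exceed $1/2$.
\end{proof}

In the last model, every buyer on the sphere buys the second good at some allowed price, while buyer $0$ never does. Taking $\kappa=2$, even deciding whether a good can be sold at all needs $e^{\Omega(d)}$ interactions. The lower bounds of Theorems~\ref{thm:tight}(b,c) and~\ref{thm:euclid} also hold, up to a factor of $2$, for the price box $[0,2\Gamma]\times\{0\}$. Enlarging the price set only lowers the benchmarks, and each price in this box leaves at most two questions in contention.

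\section{Conclusion}

Under any price restriction, the accuracy to which a buyer's coefficients can be learned is governed by pairs of known buyers. Not knowing the pair costs a factor $\tilde O(d)$ in interactions for one coefficient and, in the worst case, $\tilde\Theta(d^2)$ for all of them. This answers the identifiability question of \cite{st} for utilities with linear coefficients, and its question about random buyers for log-concave taste shocks. Predicting demand at every allowed price can be exponentially harder.

\medskip\noindent\textbf{Future Work:} Our bounds count interactions and make no claim about running time. Each iteration needs the mean of an explicit log-concave density and a price that separates two known buyers, and it would be useful to know for which models the second task is tractable. We also assume that the shock distribution is known. Finally, we do not know whether fewer than $d^2$ interactions suffice to learn all coefficients within a constant factor of the benchmark.

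\end{document}
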